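\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{When the rank-adaptive low-rank integrator has order two:\\ a sharp robust error bound and an extension to order $2s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust error bound of Ceruti, Kusch and Lubich for their rank-adaptive integrator is of first order in the stepsize $h$, and it contains the truncation tolerance once per step. It is sharpened here for the unmodified integrator with exactly solved substeps. The vector field is assumed to be bounded and Lipschitz continuous in time and state, with a small normal part in a tube of fixed radius around the solution, at ranks up to half the matrix dimensions. The term $h$ is replaced by $\mu h+h^2$, where $\mu$ measures a part of the nonlinearity and vanishes for linear and Riccati equations. Both terms are attained in examples. The tolerance is counted at most once per unit of net rank loss. For generalized Riccati equations with positive semidefinite solutions, a second-order bound is proved that involves the normal part at only one computable matrix per step. For smooth vector fields that satisfy the tube condition, a different choice of bases gives order $2s$ with a Galerkin step of dimension $(s+1)r$ at rank $r$. The constants depend on the Lipschitz constant, but not on singular values, ranks or matrix dimensions.

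\medskip\noindent
\textbf{Keywords:} dynamical low-rank approximation, rank adaptivity, robust error bound, superconvergence.
\textbf{MSC:} 65L05, 65L20, 65L70.
\end{abstract}

\section{Introduction}

In \cite{CKL}, Ceruti, Kusch and Lubich introduced a rank-adaptive basis-update \& Galerkin (BUG) integrator for the dynamical low-rank approximation \cite{KL} of $\dot A=F(t,A)$. Building on \cite{KLW,CL}, their Theorem~2 bounds the error after $n$ steps of size $h$ by
\begin{equation}\label{old}
c_0\delta+c_1\eps+c_2h+c_3n\vartheta .
\end{equation}
Here $\delta$ is the initial error, $\vartheta$ is the truncation tolerance, and $\eps$ bounds the part of $F$ normal to the low-rank manifold near the solution. The bound is robust, in that its constants are unaffected by small singular values. It does not determine the order of the method, however. In the experiments of \cite{CEKL}, the integrator shows order two on some problems and order one on the Vlasov--Poisson equation. We show that the first-order term comes from a specific part of the nonlinearity of $F$, and that the factor $n$ is not needed.

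Later work has raised the order by changing the method. The midpoint BUG integrator \cite{CEKL} has order two with $3r$ or $4r$ basis vectors at rank $r$, and a parallel second-order method is given in \cite{Ku}. Nobile and Riffaud \cite{NR} build on general explicit Runge--Kutta methods. Hauck, Kusch and Schotth\"ofer \cite{HKS} retain the Galerkin differential equation. They use $(\sigma+1)r$ basis vectors obtained from $\sigma$ Runge--Kutta stages, and $5r$ vectors for a method of order six. Zhang and Hu \cite{ZH} and Zhang \cite{Z} give methods of orders up to four without augmentation, where explicit increments take the place of the Galerkin equation. For the original integrator we know of no robust bound of order higher than one. For the Strang projector-splitting integrator, robust order two is known to fail \cite{Z2}.

In Section 2 we treat the original integrator. We assume that $F$ is bounded and Lipschitz continuous in $(t,Y)$ in a tube around the solution, and that its normal part is $\eps$-small there, at ranks up to half the matrix dimensions. As long as the error bound is small compared with the tube radius, we obtain the following.
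\begin{itemize}
\item The term $h$ in \eqref{old} can be replaced by $\min(\mu,1)h+h^2$, where $\mu=0$ for all linear and Riccati equations. Examples show that neither term can be improved.
\item The factor $n$ can be replaced by $\min\{n,(r_0-r_n)_+\}$, where $r_n$ is the rank after $n$ steps.
\item It suffices to assume a small normal part at one fixed rank $r\ge r_0$, instead of at the ranks selected during the computation.
\end{itemize}

In Section 3 we dispense with the tube for generalized Riccati equations with positive semidefinite solutions. The resulting second-order bound keeps the term $n\vartheta$, and it involves the normal part only at one computable matrix per step.

In Section 4 we return to the assumptions of Section 2 and let $F$ be smooth, with arbitrary nonlinearity. Bases that capture the solution at Lobatto nodes give order $2s$ with at most $(s+1)r$ vectors. Orders two, four and six thus require $2r$, $3r$ and $4r$ vectors, fewer than in \cite{CEKL,HKS}. The Galerkin step and the truncation are those of \cite{CKL}, so the conservation properties proved there are retained.

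As in \eqref{old}, the substeps are solved exactly and the constants depend on the Lipschitz constant. Stiff problems and tensors are not treated.

Matrices are real, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. For $U$ with orthonormal columns we write $P_U=UU^\top$ and $P_U^\perp=I-P_U$. The set of matrices of rank at most $k$ is $\cM_{\le k}$.

\section{A sharp robust error bound for the rank-adaptive integrator}

Let $A(t)\in\R^{m_1\times m_2}$ solve
\begin{equation}\label{ode}
\dot A(t)=F(t,A(t)),\qquad A(0)=A_0,\qquad 0\le t\le T .
\end{equation}
The integrator produces approximations $Y_n$ of rank $r_n$ at the times $t_n=nh$.

\subsection{Formulation of the algorithm}\label{sec:alg}

We recall the step of \cite{CKL} from $t_0$ to $t_1$. It starts from $Y_0=U_0S_0V_0^\top$, where $U_0$ and $V_0$ have $r_0$ orthonormal columns.
\begin{enumerate}
\item \textbf{K- and L-steps.} Solve
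\begin{align*}
\dot K&=F(t,KV_0^\top)V_0, & K(t_0)&=U_0S_0,\\
\dot L&=F(t,U_0L^\top)^\top U_0, & L(t_0)&=V_0S_0^\top .
\end{align*}
Choose $\wh U$ and $\wh V$, each with at most $2r_0$ orthonormal columns, whose ranges contain those of $(K(t_1),U_0)$ and $(L(t_1),V_0)$, respectively.
\item \textbf{S-step.} With the orthogonal projection $\cP Z=P_{\wh U}ZP_{\wh V}$, solve the Galerkin equation for $\wh Y=\wh U\wh S\wh V^\top$,
\[
\frac{d}{dt}\wh Y=\cP F(t,\wh Y),\qquad \wh Y(t_0)=\cP Y_0=Y_0,
\]
and put $\wh Y_1=\wh Y(t_1)$.
\item \textbf{Truncation.} Let $r_1$ be the least integer with $\dist(\wh Y_1,\cM_{\le r_1})\le\vartheta$, and let $Y_1$ be the singular value decomposition (SVD) of $\wh Y_1$ truncated to rank $r_1$.
\end{enumerate}

\subsection{Robust error bound}

We fix $\rho>0$ and consider the tube
\[
\cT=\{(t,Y):\ 0\le t\le T,\ \|Y-A(t)\|<\rho\}.
\]
For $(t,Y),(t,Y+Z)\in\cT$ let
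\[
\mathcal R=F(t,Y+Z)-F(t,Y)-\partial_YF(t,Y)[Z].
\]
We define $\mu\in[0,\infty]$ as the least constant such that, for all $U,V$ with orthonormal columns,
\begin{equation}\label{mu}
\begin{aligned}
\|P_U^\perp\mathcal R\|&\le\tfrac12\mu\|Z\|^2 &&\text{whenever } P_U^\perp Y=P_U^\perp Z=0,\\
\|\mathcal RP_V^\perp\|&\le\tfrac12\mu\|Z\|^2 &&\text{whenever } YP_V^\perp=ZP_V^\perp=0.
\end{aligned}
\end{equation}
If $F$ is not differentiable in $Y$, we set $\mu=\infty$. We write $\bar\mu=\min(\mu,1)$.

Any bound for $\partial_Y^2F$ is a bound for $\mu$. Moreover, $\mu=0$ if $F$ is the sum of an arbitrary affine function of $Y$ and a term $YG(t,Y)Y$ with differentiable $G$. This includes all linear equations and all Riccati equations.

\begin{theorem}[Robust error bound]\label{thm:main}
Let $a=\max_t\|A(t)\|$ and suppose the following.
\begin{enumerate}
\item For all $(t,Y),(t',Y')\in\cT$,
\[
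\|F(t,Y)\|\le B,\qquad \|F(t,Y)-F(t',Y')\|\le L_F\bigl(|t-t'|+\|Y-Y'\|\bigr).
\]
\item Either \textup{(a)} $k_n=r_n$ for all $n$, or \textup{(b)} $k_n=r$ for all $n$, with a fixed $r\ge r_0$. We have $2k_n\le\min(m_1,m_2)$, and
\[
\|P_U^\perp F(t,Y)P_V^\perp\|\le\eps
\]
whenever $(t,Y)\in\cT$, $t_n\le t\le t_{n+1}$, and $Y$ has rank $k_n$ and reduced SVD $USV^\top$.
\item $\|Y_0-A_0\|\le\delta$.
\end{enumerate}
There are positive constants $h_0,c_0,\dots,c_3,c_*$, depending only on $L_F,B,T,\rho,a$, such that for $h\le h_0$, $\vartheta\ge0$ and $t_n\le T$,
\begin{equation}\label{new}
\|Y_n-A(t_n)\|\le c_0\delta+c_1\eps+c_2(\bar\mu h+h^2)+c_3\min\{n,(r_0-r_n)_+\}\,\vartheta,
\end{equation}
provided that the right-hand side is at most $\rho/8$ for the indices $0,\dots,n-1$. If in addition $\vartheta\ge c_*h(\eps+h^2)$, then $r_0\ge r_1\ge\dots\ge r_n$.
\end{theorem}

Condition 2(a) is the assumption of \cite{CKL}, with the neighbourhood made explicit. Condition 2(b) does not refer to the computed ranks, which may lie above or below $r$. Some condition of this kind is needed, because the iterates can otherwise stay in a fixed subspace for all $h$ and $\vartheta$ \cite{DSZ}.

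Compared with \cite{CKL}, we add Lipschitz continuity in $t$, and the constants also depend on $a$ and $\rho$. They deteriorate as $\rho\to0$. On a tube of fixed radius, condition~2 is a strong structural restriction, and the proof exploits this.

\subsection{Consequences of a small normal part}

We consider one step and label it as the step from $t_0$ to $t_1$. The constants in $C$ and $O(\cdot)$ depend only on $L_F,B,T,\rho,a$, and $O(\cdot)$ refers to the Frobenius norm. We decrease $h_0\le1$ whenever necessary, and we may assume $\eps\le B$.

In this subsection $t\in[t_0,t_1]$ and $X=USV^\top$, where $U$ and $V$ have $k\le k_0$ orthonormal columns and $S\in\R^{k\times k}$ may be singular.

\begin{lemma}\label{lem:normal}
If $(t,X)\in\cT$, then $\|P_U^\perp F(t,X)P_V^\perp\|\le2\eps$.
\end{lemma}

\begin{proof}
Since $m_1\ge2k_0$, we can extend $U$ in two ways to matrices $U',U''$ with $k_0$ orthonormal columns such that the two sets of added columns are orthogonal to each other. Then $P_U^\perp\preceq P_{U'}^\perp+P_{U''}^\perp$. Choose $V',V''$ likewise.

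The matrix $X$ is a limit of matrices of rank $k_0$ whose column and row spaces are spanned by $U'$ and $V'$. Hence $\|P_{U'}^\perp F(t,X)P_{V'}^\perp\|\le\eps$, and the same holds for the other three combinations. Adding the four squares gives the claim.
\end{proof}

The next lemma shows that, up to $O(\eps)$, the field rotates the column and row spaces at a bounded speed, however small the singular values are. Let $\Lambda=\sqrt2\,\lambda$ with $\lambda=\max(L_F,2B/\rho)$.

\begin{lemma}\label{lem:rot}
If $\|X-A(t)\|\le\rho/2$, then, with $G=U^\top F(t,X)V$,
\[
F(t,X)=UGV^\top+MSV^\top+USN^\top+R,
\]
where $U^\top M=0$, $V^\top N=0$, $\|M\|_2\le\Lambda$, $\|N\|_2\le\Lambda$ and $\|R\|\le5\eps$.
\end{lemma}

\begin{proof}
Put $F_{21}=P_U^\perp F(t,X)V$. We first show that every orthogonal projection $Q$ in $\R^k$ satisfies
\begin{equation}\label{FQ}
\|F_{21}Q\|\le\lambda\|SQ\|+2\eps .
\end{equation}
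If $\|SQ\|\ge\rho/2$, this follows from $\|F\|\le B$. Otherwise $X'=US(I-Q)V^\top$ lies in the tube. Since $m_2\ge2k$, we can complete an orthonormal basis of the range of $V(I-Q)$ by vectors orthogonal to $V$ to a matrix $V'$ with $k$ orthonormal columns. Then $X'=US'V'^\top$ for some $S'$, and $P_{V'}^\perp VQ=VQ$. Lemma~\ref{lem:normal} gives $\|P_U^\perp F(t,X')VQ\|\le2\eps$. As $\|X-X'\|=\|SQ\|$, the Lipschitz bound yields \eqref{FQ}.

Now let $Q$ be the spectral projection of $D=F_{21}^\top F_{21}-\Lambda^2S^\top S$ for the positive eigenvalues, and let $D_+=QDQ$. By \eqref{FQ},
\[
\tr D_+=\|F_{21}Q\|^2-2\lambda^2\|SQ\|^2\le8\eps^2 .
\]
Since $D\preceq D_+$, the assignment $(\Lambda Sx,\,D_+^{1/2}x)\mapsto F_{21}x$ is a well-defined linear contraction; this is Douglas' factorization argument \cite{Do}. Extending it by zero on the orthogonal complement of its domain, we obtain
\[
F_{21}=MS+R_1,\qquad U^\top M=0,\quad \|M\|_2\le\Lambda,\quad \|R_1\|^2\le8\eps^2 .
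\]
In the same way, $U^\top F(t,X)P_V^\perp=SN^\top+R_2$ with $\|R_2\|^2\le8\eps^2$. The three terms of $R=R_1V^\top+UR_2+P_U^\perp F(t,X)P_V^\perp$ are orthogonal, so $\|R\|^2\le20\eps^2$.
\end{proof}

Since $\|G\|\le B$ and $\|S\|\le a+\rho$, the lemma implies for $0\le\tau\le h$ that
\begin{equation}\label{retract}
(U+\tau M)(S+\tau G)(V+\tau N)^\top=X+\tau F(t,X)+O(\tau\eps+\tau^2).
\end{equation}
The matrices $U+\tau M$ and $V+\tau N$ have full column rank. If $\wt U,\wt V$ are orthonormal bases of their ranges, then
\begin{equation}\label{angle}
\|P_{\wt U}-P_U\|_2\le\tau\Lambda,\qquad \|P_{\wt V}-P_V\|_2\le\tau\Lambda,
\end{equation}
because the tangents of the principal angles are the singular values of $\tau M$ and $\tau N$.

The K-step freezes the row space. The following lemma bounds the effect of this on the motion of the column space.

\begin{lemma}\label{lem:rigid}
Let $\|X-A(t)\|\le\rho/2$ and $0\le\tau\le h$. For every $N\in\R^{m_2\times k}$ with $V^\top N=0$ and $\|N\|_2\le\Lambda$,
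\[
P_U^\perp\bigl(F(t,US(V+\tau N)^\top)-F(t,X)\bigr)V=O\bigl(h(\bar\mu+\eps)\bigr).
\]
\end{lemma}

\begin{proof}
For $\mu>1$ this is the Lipschitz bound, so let $\mu\le1$. Put $\omega=\rho/(4(a+\rho))$. If $V^\top N'=0$ and $\|N'\|_2\le\omega$, then $US(V+N')^\top$ lies in the tube, and \eqref{mu} gives
\begin{equation}\label{g}
g(N'):=P_U^\perp F(t,US(V+N')^\top)=g(0)+\cD(N')+O(\mu\|N'\|_2^2)
\end{equation}
with the linear map $\cD(N')=P_U^\perp\partial_YF(t,X)[USN'^\top]$. The columns of $P_V^\perp-VN'^\top$ are orthogonal to those of $V+N'$. By Lemma~\ref{lem:normal} we therefore have
\[
g(N')\,(P_V^\perp-VN'^\top)=O(\eps).
\]
We add this relation for $N'$ and $-N'$ and subtract twice the relation for $0$:
\[
\bigl(g(N')+g(-N')-2g(0)\bigr)P_V^\perp-\bigl(g(N')-g(-N')\bigr)VN'^\top=O(\eps).
\]
With \eqref{g} this becomes $\cD(N')VN'^\top=O(\mu+\eps)$. If all $k$ singular values of $N'$ lie in $[\omega/3,\omega]$, it follows that $\cD(N')V=O(\mu+\eps)$.

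The given $N$ is a combination of two such matrices. Choose $V_\perp$ with $k$ orthonormal columns orthogonal to $V$, and put
\[
N_\pm=\frac{\omega}{3}\Bigl(\frac{N}{\Lambda}\pm2V_\perp\Bigr),\qquad\text{so that}\qquad N=\frac{3\Lambda}{2\omega}(N_++N_-).
\]
The singular values of $N_\pm$ lie in $[\omega/3,\omega]$. By linearity, $\cD(N)V=O(\mu+\eps)$. For $h_0\Lambda\le\omega$ we may take $N'=\tau N$ in \eqref{g}, which gives the claim.
\end{proof}

\subsection{Local error and proof of the error bound}\label{sec:local}

Let $\wt A(t)$ solve the differential equation with $\wt A(t_0)=Y_0$. From now on $X=USV^\top$ is the SVD of $Y_0$ truncated to rank $k=\min(r_0,k_0)$, and $d=\|Y_0-X\|$. We assume
\begin{equation}\label{standing}
\|Y_0-A(t_0)\|\le\rho/8,\qquad d\le\rho/8 .
\end{equation}
The curves in this subsection stay within $O(h)$ of $Y_0$ or $X$, and hence within $\rho/2$ of $A(t)$ for $h\le h_0$.

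The first estimate below corresponds to the comparison lemma of Zhang and Hu \cite[Lemma~3.2]{ZH}, whose constants depend on the rank and the matrix dimensions. We derive it from Lemma~\ref{lem:rot}, without this dependence.

\begin{lemma}\label{lem:range}
For $t_0\le t\le t_1$ and every orthogonal projection $\Pi$ in $\R^{m_1}$,
\begin{align}
\|\Pi\wt A(t)\|&\le2\|\Pi\wt A(t)V\|+\|\Pi(Y_0-X)\|+Ch(\eps+d),\label{range}\\
\dist(\wt A(t),\cM_{\le k})&\le d+Ch(\eps+d),\qquad \dist(\wt A(t),\cM_{\le r_0})\le Ch(\eps+d).\label{dist}
\end{align}
\end{lemma}

\begin{proof}
Divide $[t_0,t]$ into $J$ parts of length $\tau$. Starting from $X$, apply the left-hand side of \eqref{retract} $J$ times, each time with the matrices of Lemma~\ref{lem:rot} at the current point and time. Each application moves the point by $O(\tau)$, so the lemma remains applicable. Call the result $X_J$.

By \eqref{retract} this is Euler's method with a defect $O(\tau\eps+\tau^2)$ per step. Thus $X_J$ differs by $O(h\eps+\tau)$ from the exact solution starting at $X$. The latter equals $\wt A(t)-(Y_0-X)+O(hd)$ by the Lipschitz bound. Hence
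\begin{equation}\label{polygon}
\wt A(t)=X_J+(Y_0-X)+O\bigl(h(\eps+d)+\tau\bigr).
\end{equation}
The first two terms on the right have ranks at most $k$ and $r_0-k$. Letting $J\to\infty$ gives \eqref{dist}.

By \eqref{angle}, we have $X_J=X_JQ$ with an orthogonal projection $Q$ such that $\|Q-P_V\|_2\le h\Lambda\le\frac12$. Therefore $\|\Pi X_J\|\le\|\Pi X_JV\|+\frac12\|\Pi X_J\|$, that is, $\|\Pi X_J\|\le2\|\Pi X_JV\|$. We insert \eqref{polygon}, use $(Y_0-X)V=0$, and let $J\to\infty$ to obtain \eqref{range}.
\end{proof}

Let $\Delta(t)=\wt A(t)-\cP\wt A(t)$ be the part of the solution outside the Galerkin space.

\begin{lemma}\label{lem:basis}
We have $\|\Delta(t_1)\|\le Ch(\eps+d+\bar\mu h+h^2)$.
\end{lemma}

\begin{proof}
Let $\Pi=P_{\wh U}^\perp$ and $Q_0=P_{V_0}$. Since $\Pi K(t_1)=0$ and $Q_0V=V$,
\begin{equation}\label{integral}
\Pi\wt A(t_1)V=\Pi\bigl(\wt A(t_1)-K(t_1)V_0^\top\bigr)V
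=\int_{t_0}^{t_1}\Pi\bigl(F(t,\wt A(t))-F(t,K(t)V_0^\top)\bigr)V\,dt .
\end{equation}
Take $G,M,N$ from Lemma~\ref{lem:rot} at $(t_0,X)$. With $\tau=t-t_0$, write $(U+\tau M)(S+\tau G)=\wt U\wt S$, where $\wt U$ is as in \eqref{angle}. We have
\[
\wt A(t)=X+\tau F(t_0,X)+O(d+h^2),\qquad K(t)V_0^\top=\wt A(t)Q_0+O(h^2).
\]
By \eqref{retract}, the matrices $\wt A(t)$ and $K(t)V_0^\top$ therefore agree up to $O(\eps+d+h^2)$ with
\[
Z=\wt U\wt S(V+\tau N)^\top\qquad\text{and}\qquad ZQ_0=\wt U\wt S(V+\tau Q_0N)^\top,
\]
respectively. Let $D=F(t,Z)-F(t,ZQ_0)$.

We apply Lemma~\ref{lem:rigid} at the point $\wt U\wt SV^\top$, once with $N$ and once with $Q_0N$, which also satisfies $V^\top Q_0N=0$. Subtraction gives
\[
P_{\wt U}^\perp DV=O\bigl(h(\bar\mu+\eps)\bigr).
\]
Furthermore, $\Pi U=0$ and \eqref{angle} give $\|\Pi P_{\wt U}\|_2\le h\Lambda$. Since $D=O(h)$, we get $\Pi P_{\wt U}DV=O(h^2)$. The integrand in \eqref{integral} is thus $O(\eps+d+\bar\mu h+h^2)$.

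As $\Pi(Y_0-X)=0$, the estimate \eqref{range} now gives the stated bound for $\Pi\wt A(t_1)$. The same argument for the transposed equation bounds $\wt A(t_1)P_{\wh V}^\perp$, and $\|\Delta(t_1)\|$ is at most the sum of the two norms.
\end{proof}

For the S-step we use the argument of \cite{CEKL}.

\begin{lemma}\label{lem:gal}
We have $\|\wh Y_1-\cP\wt A(t_1)\|\le C(h\|\Delta(t_1)\|+h^3)$.
\end{lemma}

\begin{proof}
The function $\Delta$ vanishes at $t_0$ and has a derivative with Lipschitz constant $L_F(1+B)$. Comparison with its linear interpolant gives $\|\Delta(t)\|\le\|\Delta(t_1)\|+Ch^2$. The difference $E=\wh Y-\cP\wt A$ satisfies
\begin{equation}\label{E}
\dot E=\cP\bigl(F(t,\wh Y)-F(t,\wt A)\bigr),\qquad E(t_0)=0,\qquad \wh Y-\wt A=E-\Delta .
\end{equation}
Hence $\|\dot E\|\le L_F(\|E\|+\|\Delta\|)$, and Gronwall's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
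Under \eqref{standing}, Lemmas~\ref{lem:basis} and \ref{lem:gal} give
\begin{align}
\|\wh Y_1-\wt A(t_1)\|&\le Ch(\eps+d+\bar\mu h+h^2),\label{loc1}\\
\|\wh Y_1-\cP\wt A(t_1)\|&\le Ch(\eps+d+h^2).\label{loc2}
\end{align}
The projection $\cP$ increases neither norms nor ranks. Thus \eqref{dist} and \eqref{loc2} imply
\begin{equation}\label{tails}
\begin{aligned}
\dist(\wh Y_1,\cM_{\le k})&\le d+Ch(\eps+d+h^2),\\
\dist(\wh Y_1,\cM_{\le r_0})&\le Ch(\eps+d+h^2).
\end{aligned}
\end{equation}
We argue by induction on $n$, and suppose that \eqref{standing} holds in the steps $j=0,\dots,n-1$.

In step $j$ the number $d$ equals $d_j=\dist(Y_j,\cM_{\le k_j})$. In case (a) it is zero. In case (b) we have $d_0=0$, and truncation does not increase the distance to $\cM_{\le r}$. The first bound in \eqref{tails} gives $d_{j+1}\le(1+Ch)d_j+Ch(\eps+h^2)$. In both cases
\begin{equation}\label{dj}
d_j\le C(\eps+h^2),\qquad j\le n .
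\end{equation}
By the second bound in \eqref{tails}, there is then a constant $c_*$ such that
\[
\dist(\wh Y_{j+1},\cM_{\le r_j})\le\vartheta_*:=c_*h(\eps+h^2),\qquad j<n .
\]
An estimate of this type is known to control the truncation to a fixed rank \cite{KV,CEKL}. For truncation to a tolerance we distinguish two cases.

If $\vartheta<\vartheta_*$, every truncation error is at most $\vartheta_*$. If $\vartheta\ge\vartheta_*$, the minimality of the new rank gives $r_{j+1}\le r_j$. The truncation error is then at most $\vartheta_*$ when the rank stays the same. It is at most $\vartheta$ in the remaining steps, of which there are at most $\min\{n,r_0-r_n\}$. In either case
\begin{equation}\label{trunc}
\sum_{j<n}\|Y_{j+1}-\wh Y_{j+1}\|\le n\vartheta_*+\min\{n,(r_0-r_n)_+\}\,\vartheta .
\end{equation}
Finally, the Lipschitz bound, \eqref{loc1} and \eqref{dj} show that $e_j=\|Y_j-A(t_j)\|$ satisfies
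\[
e_{j+1}\le e^{L_Fh}e_j+Ch(\eps+\bar\mu h+h^2)+\|Y_{j+1}-\wh Y_{j+1}\| .
\]
Summation with \eqref{trunc} gives \eqref{new}. We take $c_1,c_2$ at least as large as the constant in \eqref{dj}. If the right-hand side of \eqref{new} is at most $\rho/8$, then \eqref{standing} holds in step $n$, and the induction continues.
\end{proof}

\subsection{Lower bounds}

We take $3\times2$ matrices and $r=r_0=1$, and we write $E_{ij}$ for the matrix units of the appropriate size. Both vector fields below have the form $M(Y)Y+YN$. They therefore satisfy conditions 1 and 2(b) with $\eps=0$ and $\rho=1$.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are constants $T,h_0,c,c'>0$ such that the following holds for $h=T/n\le h_0$, $c'h^3\le\vartheta\le\frac12$ and $Y_0=A_0$.
\begin{enumerate}
\item[\textup{(i)}] Let $0\le\kappa\le1$, $F(Y)=(E_{21}+\kappa\,Y_{12}E_{31})Y+YE_{12}$ and $A_0=E_{11}$, where $Y_{12}$ is the $(1,2)$ entry of $Y$. Then $\mu\le2\kappa$ and $\|Y_n-A(T)\|\ge c\kappa h$.
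\item[\textup{(ii)}] Let $F(Y)=(E_{21}-E_{12})Y$ and $A_0=(E_{11}+E_{31})/\sqrt2$. Then $\mu=0$ and $\|Y_n-A(T)\|\ge ch^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The remainder in \eqref{mu} is $\kappa Z_{12}E_{31}Z$, so $\mu\le2\kappa$. The constants below are uniform in $\kappa$ and in $T\le1$. On matrices $w\,(1,x,y)^\top(1,z)$ the differential equation reads
\[
\dot w=0,\qquad \dot x=1,\qquad \dot y=\kappa wz,\qquad \dot z=1 .
\]
Hence $\mathcal I=y-\frac12\kappa wz^2$ vanishes along $A(t)$.

Let $c'\ge c_*$. By Theorem~\ref{thm:main} the rank does not increase, and the error is $O(h)$ as long as the rank is one. Since $\|A(t)\|\ge1$ and $\vartheta\le\frac12$, the rank never drops to zero. Thus $Y_j$ has coordinates $(w,x,y,z)$ with $w=1+O(h)$ and $|z|\le T+O(h)$. By \eqref{loc1} and \eqref{tails}, the coordinates of $Y_{j+1}$ satisfy
\[
w_+=w+O(h^2),\qquad x_+=x+h+O(h^2),\qquad z_+=z+h+O(h^2).
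\]
The K-step can be solved explicitly. With $\xi=z/(1+z^2)$, the vector $K(t_{j+1})$ is a nonzero multiple of
\[
(1,\;x+h,\;y+h\beta)^\top,\qquad \beta=\frac{\kappa wz}{h}\int_0^he^{\xi\tau}\,d\tau=\kappa wz\,(1+O(h)).
\]
The range of $Y_{j+1}$ lies in the plane spanned by this vector and $(1,x,y)^\top$. This means $y_+-y=\beta(x_+-x)$, and so
\[
\mathcal I_+-\mathcal I=\beta(x_+-x)-\tfrac12\kappa(w_+z_+^2-wz^2)=-\kappa h^2\bigl(\tfrac12w+O(|z|+h)\bigr).
\]
For small $T$ and $h_0$ this is at most $-\kappa h^2/4$. Hence $|\mathcal I(Y_n)|\ge\kappa Th/4$. The claim follows because $\mathcal I$ is Lipschitz continuous near $A(T)$.

(ii) The iterates have the form $Y_j=u_je_1^\top$ with unit vectors $u_j$, and the truncation does not change them. The exact flow rotates $u_j$ about $e_3$ by the angle $h$, to a vector $u'$ which is also the result of the K-step. Let $\alpha$ be the polar angle of $u_j$. The angle $\gamma$ between $u_j$ and $u'$ is given by $\sin(\gamma/2)=\sin\alpha\,\sin(h/2)$, so that
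\[
\gamma=h\sin\alpha\,\bigl(1-\tfrac1{24}h^2\cos^2\alpha\bigr)+O(h^5).
\]
The S-step rotates $u_j$ in the plane of $u_j$ and $u'$. Its angular speed is the third component of the unit normal $u_j\times u'/\sin\gamma$. The angle covered is therefore
\[
\frac{h\sin^2\alpha\,\sin h}{\sin\gamma}=h\sin\alpha\,\bigl(1-\tfrac18h^2\cos^2\alpha\bigr)+O(h^5).
\]
Thus $u_{j+1}$ falls short of $u'$ by $\frac1{12}h^3\sin\alpha\cos^2\alpha+O(h^5)$, in a direction that is azimuthal up to $O(h)$. In each step $\alpha$ changes by $O(h^4)$, and the azimuth loses $\frac1{12}h^3\cos^2\alpha+O(h^4)$. Since $\alpha=\pi/4$ initially, the azimuth at time $T$ is in error by $Th^2/24+O(h^3)$.
\end{proof}

In example (ii) the Galerkin space contains both the starting value and the exact solution at the end of the step. These two properties, called P1 and P2 in \cite{HKS}, therefore do not by themselves give an order above two. This does not concern the particular Runge--Kutta bases used there.

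\section{Positive semidefinite solutions}

In this section positivity takes the place of the tube condition. We consider square matrices and
\begin{equation}\label{riccati}
F(Y)=DY+YD^\top-YRY+H(Y),\qquad H(Y)=H_0+\Phi(Y),\qquad \Phi(Y)=\sum_iC_iYC_i^\top,
\end{equation}
with symmetric $R,H_0\succeq0$. This covers Lyapunov and Riccati equations and the second-moment equations of linear systems with multiplicative noise. For symmetric data the K- and L-steps coincide, and we take $\wh V=\wh U$.

Let $P_j$ be the orthogonal projection onto the range of $Y_j$, and put
\[
\nu_j=\tr\bigl(P_j^\perp F(\wt Y_j)P_j^\perp\bigr),\qquad \wt Y_j=Y_j+hP_jH(Y_j)P_j .
\]
For $Y_j\succeq0$, this is the nuclear norm of the normal part of $F$ at $\wt Y_j$, a matrix with the same range as $Y_j$. The use of the normal part as a computable error indicator for such equations appears, for instance, in \cite{CaLu}.

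\begin{theorem}[Second-order a posteriori bound]\label{thm:psd}
Let $F$ be given by \eqref{riccati}, and let $A_0,Y_0\succeq0$ with $\|Y_0-A_0\|\le\delta$. For $h\le h_0$ and $t_n\le T$ we have $Y_n\succeq0$ and
\[
\|Y_n-A(t_n)\|\le c_0\delta+c_1h\sum_{j<n}\nu_j+c_2h^2+c_3n\vartheta .
\]
Here $h_0$ and the $c_i$ depend only on $T$, $\|D\|_2$, $\|R\|_2$, $\sum_i\|C_i\|_2^2$ and the traces of $H_0$, $A_0$, $Y_0$.
\end{theorem}

\begin{proof}
Writing \eqref{riccati} with the drift $D-\frac12YR$ and using variation of constants, we see that the flow preserves positive semidefiniteness. Along the flow, $\frac{d}{dt}\tr A\le C\tr A+\tr H_0$. The S-step is an equation of the same form with compressed coefficients, and truncation preserves semidefiniteness without increasing the trace. So $A(t)$ and $Y_j$ are semidefinite with bounded trace, and we can work on a ball on which $F$ and its derivatives are bounded.

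Consider one step. Write $Y=Y_0$, $P=P_{U_0}$, $F_0=F(Y)$, $H=H(Y)$ and $\Pi=P_{\wh U}^\perp$, and put
\[
\alpha^2=\tr(P^\perp HP^\perp),\qquad \beta=\tr(P^\perp\Phi(H)P^\perp).
\]
From $H\preceq2PHP+2P^\perp HP^\perp$ and $\nu_0=\alpha^2+h\tr(P^\perp\Phi(PHP)P^\perp)$ we get
\begin{equation}\label{alphabeta}
\alpha^2+h\beta\le C\nu_0 .
\end{equation}
We have $\|P^\perp H^{1/2}\|=\alpha$ and $\sum_i\|P^\perp C_iY^{1/2}\|^2\le\alpha^2$. By the Cauchy--Schwarz inequality, for every $Z$,
\begin{equation}\label{sqrt}
P^\perp H=O(\alpha),\qquad P^\perp\Phi(YZ)=O(\alpha\|Z\|_2),\qquad \Phi(ZY)P^\perp=O(\alpha\|Z\|_2).
\end{equation}
With $F'[Z]=DZ+ZD^\top-ZRY-YRZ+\Phi(Z)$, Taylor expansion gives
\begin{align*}
\wt A(t_1)&=Y+hF_0+\tfrac12h^2F'[F_0]+O(h^3),\\
K(t_1)U_0^\top&=Y+hF_0P+\tfrac12h^2F'[F_0P]P+O(h^3).
\end{align*}
Since $\Pi K(t_1)=0$ and $\Pi Y=0$, we have $\Pi F_0P=O(h)$. Also $\Pi F_0=\Pi DY+\Pi H$, so that $\Pi F_0P^\perp=\Pi HP^\perp=O(\alpha^2)$. Together with \eqref{sqrt} this yields
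\begin{equation}\label{three}
\Pi F_0=O(h+\alpha),\qquad \Pi DY=O(h+\alpha),\qquad F_0P^\perp=YD^\top P^\perp+O(\alpha).
\end{equation}
Subtracting the two expansions and using \eqref{three} and \eqref{sqrt}, we find
\begin{align*}
\Pi\wt A(t_1)P&=\tfrac12h^2\,\Pi F'[F_0P^\perp]P+O(h^3)\\
&=\tfrac12h^2\,\Pi\Phi(YD^\top P^\perp)P+O(h^2\alpha+h^3)=O(h^2\alpha+h^3).
\end{align*}
For the remaining block we have
\[
\Pi\wt A(t_1)P^\perp=h\,\Pi HP^\perp+\tfrac12h^2\,\Pi\bigl(DF_0+F_0D^\top+\Phi(F_0)\bigr)P^\perp+O(h^3).
\]
By \eqref{three}, both $\Pi DF_0P^\perp$ and $\Pi F_0D^\top P^\perp$ are $O(h+\alpha)$. Since $F_0=DY+Y(D^\top-RY)+H$, \eqref{sqrt} gives $\Pi\Phi(F_0)P^\perp=O(\alpha+\beta)$. Using $2h\alpha\le\alpha^2+h^2$ and \eqref{alphabeta}, we conclude that
\[
\|\Delta(t_1)\|\le2\|\Pi\wt A(t_1)\|\le Ch(\alpha^2+h\beta+h^2)\le Ch(\nu_0+h^2).
\]
Lemma~\ref{lem:gal} uses only the boundedness and Lipschitz continuity of $F$. It shows that the local error, including truncation, is at most $Ch(\nu_0+h^2)+\vartheta$. Propagating the local errors by the exact flow and summing proves the theorem.
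\end{proof}

\section{A rank-adaptive robust integrator of order $2s$}

Lemma~\ref{lem:gal} gains one order because the Galerkin space captures the solution at both nodes of the trapezoidal rule. We now replace this rule by Lobatto quadrature with nodes $0=\theta_0<\theta_1<\dots<\theta_s=1$, which is exact for polynomials of degree $2s-1$.

\subsection{Formulation of the algorithm}

Fix distinct $\gamma_1,\dots,\gamma_{2s}\in[0,1]$ with Lagrange polynomials $\ell_l$, and let $w_l(\theta)=\int_0^\theta\ell_l$. Only the computation of the bases differs from Section~\ref{sec:alg}.
\begin{enumerate}
\item \textbf{Prediction.} Start from $X_l^0=Y_0$ for $l=1,\dots,2s$. For $q=0,\dots,2s-1$ define
\[
\Xi^q(\theta)=Y_0+h\sum_{l=1}^{2s}w_l(\theta)\,F(t_0+\gamma_lh,X_l^q).
\]
If $q<2s-1$, put $X_l^{q+1}=P_l^q\,\Xi^q(\gamma_l)$, where $P_l^q$ is the orthogonal projection onto the range of $\Xi^q(\gamma_l)V_0$.
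\item \textbf{Bases.} With $\Xi=\Xi^{2s-1}$, let $\wh U$ and $\wh V$ be orthonormal bases of the ranges of
\[
\bigl(U_0,\ \Xi(\theta_1)V_0,\dots,\Xi(\theta_s)V_0\bigr)\quad\text{and}\quad
\bigl(V_0,\ \Xi(\theta_1)^\top U_0,\dots,\Xi(\theta_s)^\top U_0\bigr).
\]
\item \textbf{S-step and truncation} as in Section~\ref{sec:alg}.
\end{enumerate}
The prediction is a Picard iteration in which the rank is reduced by the K-L update of \cite{ZH}. It is explicit and costs $O(s^2)$ evaluations of $F$ at matrices of rank at most $r_0$. The matrices $\Xi^q(\theta)$ are needed only through their products with slim matrices. The bases have at most $(s+1)r_0$ columns.

\subsection{Properties}

The results of \cite[Section~3]{CKL} on the norm, the energy and gradient systems use only that the S-step is a Galerkin method which starts from $Y_0$ and is followed by truncation. They therefore hold for this integrator too. The error is bounded as follows.

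\begin{theorem}[Robust error bound of order $2s$]\label{thm:high}
Let $s\ge1$. Assume conditions 1--3 of Theorem~\ref{thm:main}, and let $F$ have bounded continuous derivatives in $(t,Y)$ up to order $2s+1$ on $\cT$. Then, for $h\le h_0$, $\vartheta\ge0$ and $t_n\le T$,
\[
\|Y_n-A(t_n)\|\le c_0\delta+c_1\eps+c_2h^{2s}+c_3\min\{n,(r_0-r_n)_+\}\,\vartheta,
\]
provided that the right-hand side is at most $\rho/8$ for the indices $0,\dots,n-1$. Here $h_0$ and the $c_i$ depend only on $L_F,B,T,\rho,a$, on $s$ and the nodes $\gamma_l$, and on the bounds for the derivatives of $F$.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:local} and assume \eqref{standing}.

\emph{Accuracy of the bases.} Let
\[
\eta_q=\max_l\|X_l^q-\wt A(t_0+\gamma_lh)\|,\qquad b_q=\max_{0\le\theta\le1}\|\Xi^q(\theta)-\wt A(t_0+\theta h)\| .
\]
Then $\eta_0\le Bh$. If the $X_l^q$ lie in the tube, interpolation of the derivative of $\wt A$ at $2s$ nodes gives $b_q\le Ch(\eta_q+h^{2s})$.

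The projection $\Pi=I-P_l^q$ annihilates $\Xi^q(\gamma_l)V$, so $\|\Pi\wt A(t_0+\gamma_lh)V\|\le b_q$. With \eqref{range} we obtain
\[
\eta_{q+1}\le b_q+\max_l\|(I-P_l^q)\wt A(t_0+\gamma_lh)\|\le3b_q+d+Ch(\eps+d).
\]
By induction, $\eta_q\le\rho/8+Ch$, so that all $X_l^q$ lie in the tube, and $\eta_q\le C(h^{q+1}+\eps+d)$ for $q\le2s-1$. Hence $b_{2s-1}\le C\zeta$ with
\[
\zeta=h(h^{2s}+\eps+d).
\]
We now apply \eqref{range} with $\Pi=P_{\wh U}^\perp$, which annihilates $Y_0-X$ and $\Xi(\theta_i)V$. Together with the transposed estimate this gives
\begin{equation}\label{nodes}
\|\Delta(t_0+\theta_ih)\|\le C\zeta,\qquad i=0,\dots,s .
\end{equation}

\emph{Superconvergence of the S-step.} We adapt the classical argument for collocation methods \cite[Section~II.1]{HLW}. Since $\cP$ is a fixed orthogonal projection, the derivatives of $\Delta$ are bounded by those of $\wt A$. Interpolation at the nodes in \eqref{nodes} gives $\Delta(t)=O(\zeta+h^{s+1})$ on the whole step. By \eqref{E} and Gronwall's inequality, $E(t)$ obeys the same bound.

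Let $\mathcal J(t)=\cP\,\partial_YF(t,\wt A(t))$, and let $\Psi(t_1,t)$ be the evolution operator generated by $\mathcal J$. Linearization of \eqref{E} gives
\[
\dot E=\mathcal J(t)[E-\Delta]+O\bigl((\zeta+h^{s+1})^2\bigr).
\]
As $\zeta\le C$, variation of constants yields
\[
E(t_1)=-\int_{t_0}^{t_1}\Psi(t_1,t)\,\mathcal J(t)[\Delta(t)]\,dt+O(h\zeta+h^{2s+3}).
\]
The integrand has derivatives up to order $2s$ that are bounded independently of $\cP$. By \eqref{nodes} it is $O(\zeta)$ at the Lobatto nodes. The integral is therefore $O(h\zeta+h^{2s+1})$.

It follows that $E(t_1)=\wh Y_1-\cP\wt A(t_1)$ and $E(t_1)-\Delta(t_1)=\wh Y_1-\wt A(t_1)$ are both $O(\zeta)$. These are the estimates \eqref{loc2} and \eqref{loc1}, with $h^{2s}$ in place of $h^2$ and of $\bar\mu h+h^2$. The rest of the proof of Theorem~\ref{thm:main} uses only these estimates and \eqref{dist}, and so it applies with the same replacement.
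\end{proof}

\end{document}
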